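# Sharp bounds on the spurious interactions created by basis expansions of correlated exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for nonlinear interactions, such as HiGLASSO, expand each exposure in a finite basis and multiply the expansions. Part of the error in approximating a main effect can then be reported as interaction. We call the worst-case ratio of the spurious interaction to the approximation error the *leakage*, and ask whether a good basis can remove it. For a nondegenerate design we prove three results. (a) Suppose an exposure has a density locally bounded below on an interval and is correlated with another exposure. Then all locally Lipschitz bases containing the linear terms have positive leakage. For some additive truth, under the usual tuning, every local minimizer of the HiGLASSO criterion then selects an interaction with probability tending to one. (b) Suppose the exposure is bounded, the other bases are fixed, and their regression curve on the exposure is one-to-one. Under smoothness conditions, the least leakage among asymptotically complete bases of dimension $K$ is $(1+o(1))L/(4K)$, where $L$ is the standardized length of that curve. Over main effects with $s$ bounded derivatives, the least worst-case spurious interaction has order $K^{-s-1}$. (c) In the same setting, the leakage of polynomial bases stays bounded away from zero. For correlated Gaussian exposures it tends to one with the degree.

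## 1 Introduction

Pollutants that share a source are correlated, and their dose-response curves are seldom linear. These two facts complicate any search for synergy, because a product of correlated exposures can imitate curvature in one of them. A common safeguard is to expand each exposure in a flexible basis. VANISH [1] and the hierarchical integrative group LASSO (HiGLASSO) of Boss et al. [2] do so, and they build interactions from all products of the basis functions.

The sparsistency theorem in [2] assumes that the truth lies in the span of these terms. The simulations there fit cubic expansions of correlated exposures to piecewise linear and exponential curves, and approximation error is offered as one reason for *missed* interactions. The opposite effect also needs study. Each function added to a basis improves the main effect, but it also supplies new products that can absorb the remaining error. Is there a basis under which an additive truth never produces an interaction? If not, which basis comes closest?

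We answer both questions, under the conditions given in Section 3. No finite basis suffices. The best bases convert approximation error into interaction at the ratio $L/(4K)$, whereas for polynomials the ratio does not tend to zero.

Section 2 reviews earlier work and Section 3 states the main results. Section 4 gives an exact calculation for the simulation design of [2], and Section 5 is a discussion. Proofs are in the Web Appendices.

## 2 Review of existing results on misspecified main effects

### 2.1 Results for linear interactions

Cortina [3] explained how a product term can absorb an omitted square, and advised including squares. Tchetgen Tchetgen and Kraft [4] and Sun et al. [5] studied gene-environment interaction with a misspecified exposure effect. In linear regression, independence of the two factors, with suitable conditions on confounders, keeps the interaction coefficient unbiased. Zhang et al. [6] recommend flexible main effects when independence fails. The easy direction of our Theorem 1 is of this type.

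### 2.2 Results for nonlinear interactions

Beiser-McGrath and Beiser-McGrath [7] show by simulation that omitted nonlinearity produces spurious nonlinear interactions. The functional ANOVA of Stone [8] and Hooker [9] calls an interaction pure when it is orthogonal to all functions of each single variable. Ferrere et al. [10, Appendix B.9] give a dependent law under which exactly pure polynomials are incomplete.

These works treat particular bases or particular laws, or give sufficient conditions. To our knowledge, none gives a converse valid across bases or a lower bound for the best basis.

## 3 Leakage of a basis expansion

### 3.1 Formulation

Consider random exposures $x_1,\dots,x_S$, with $S\ge2$, and fixed nonempty vectors of basis functions $\mathbf b_j=\mathbf b_j(x_j)$. The working model of [2], with an intercept, is

$$y=\beta_0+\sum_j \mathbf b_j^\top\beta_j+\sum_{j<k}(\mathbf b_j\otimes \mathbf b_k)^\top\gamma_{jk}+\text{error}.\tag{1}$$

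HiGLASSO writes $\gamma_{jk}=\eta_{jk}\odot(\beta_j\otimes\beta_k)$. Its criterion is half the residual sum of squares plus

$$\lambda_1\sum_j\operatorname{pen}(\beta_j)+\lambda_2\sum_{j<k}\operatorname{pen}(\eta_{jk}),\qquad \operatorname{pen}(b)=\|b\|_2\,e^{-\|b\|_\infty/\sigma}.$$

We study the main effect of $x=x_1$, whose law is $\mu$. Let $U=\operatorname{span}(1,\mathbf b_1)$ have dimension $K$. Stack $\mathbf b_2,\dots,\mathbf b_S$ into a $q$-vector $\mathbf v$. Stack the products not involving $x$ into $\mathbf w$, which is empty if $S=2$. Put

$$\mathbf m(x)=E[\mathbf v\mid x],\qquad \Sigma(x)=\operatorname{Cov}(\mathbf v\mid x).$$

Throughout, the design is *nondegenerate*: all terms are square integrable, $(1,\mathbf b_1)$ is linearly independent, and $\operatorname{Cov}((\mathbf v,\mathbf w)\mid x)$ is almost surely positive definite. The terms of (1) are then linearly independent.

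Let $\mathcal M$ be the span of all terms in (1), and let $\mathcal A$ be the span of the intercept and main effect terms. Put $\mathcal I=\mathcal M\ominus\mathcal A$. We write $\|\cdot\|$ for the $L^2$ norm and $\Pi$ for orthogonal projections.

For a regression function $f$, the quantity $\|\Pi_{\mathcal I}f\|^2$ is the fall in population squared error when the interactions enter the model. It vanishes exactly when all population least squares coefficients $\gamma_{jk}$ vanish. The **leakage** is

$$\delta=\sup_{f=f(x),\ \|f\|\le1}\|\Pi_{\mathcal I}f\|=\sup_{h\in\mathcal I,\ \|h\|\le1}\|E[h\mid x]\|.$$

The two suprema are norms of mutually adjoint operators. Since $\Pi_{\mathcal I}$ annihilates $U$, the leakage is the best constant in

$$\|\Pi_{\mathcal I}f\|\le\delta\,\operatorname{dist}(f,U),\qquad f=f(x).\tag{2}$$

### 3.2 When leakage vanishes

**Theorem 1** (Zero leakage). *Suppose that $x$ takes values in an open interval and has a density bounded away from zero on its compact subsets. Suppose that $U$ consists of locally Lipschitz functions and contains the linear function. Then $\delta=0$ if and only if $\mathbf m$ is constant and every entry of $E[\mathbf w\mid x]$ lies in $U$. In particular, $\delta>0$ if $x$ is correlated with an exposure whose basis contains its linear term.*

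*Proof:* See Web Appendix A.1.

The theorem covers polynomials and continuous splines, and also bases designed with full knowledge of the exposure distribution.

The interval assumption cannot be dropped. Let $S=2$, let $x_1$ be uniform on $[-2,-1]\cup[1,2]$, and let $x_2=1/x_1+e$ with independent standard normal $e$. With linear bases, $\mathcal I$ is spanned by $x_1x_2-1=x_1e$. Thus $\delta=0$, although $\operatorname{Cov}(x_1,x_2)=1$.

**Corollary** (False selection by HiGLASSO). *If $\delta>0$, there is an additive regression function with the following property. Take $n$ i.i.d. observations with independent, centered errors of finite variance. Let $0<\lambda_1,\lambda_2=o(n)$, and let $\sigma=\sigma(n)>0$ be arbitrary. With probability tending to one, the HiGLASSO criterion has a local minimizer, and every local minimizer has some $\hat\gamma_{jk}\neq0$.*

*Proof:* See Web Appendix A.2.

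This does not conflict with the theorem in [2], which assumes that (1) is correct.

### 3.3 The smallest possible leakage

Now fix the bases of the other exposures and let $U=U_K$ grow, with leakage $\delta_K$. Call $(U_K)$ *complete* if each $U_K$ contains the constants and $\operatorname{dist}(f,U_K)\to0$ for every $f\in L^2(\mu)$. The spaces need not be nested or consist of continuous functions.

**Condition R.** The exposure $x$ has a positive $C^1$ density $\psi$ on $[0,1]$. On that interval, $\Sigma$ is $C^1$ and positive definite, and $\mathbf m$ is $C^2$ and one-to-one.

The last requirement holds, for example, when $\mathbf b_2$ contains $x_2$ and $E[x_2\mid x]$ is strictly increasing. Define

$$\kappa(x)=\{\mathbf m'(x)^\top\Sigma(x)^{-1}\mathbf m'(x)\}^{1/2},\qquad L=\int_0^1\kappa(x)\,dx>0.$$

For a single partner term with constant conditional variance, $L$ is the range of its regression on $x$ divided by its conditional standard deviation.

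**Theorem 2** (Sharp leakage constant). *Assume Condition R.*

*(a) Every complete sequence satisfies $\liminf K\delta_K\ge L/4$.*

*(b) Some complete sequence of spaces of smooth functions, containing $1$ and $x$, satisfies $K\delta_K\to L/4$.*

*(c) For the polynomials of degree less than $K$, $\liminf\delta_K>0$.*

*Proof:* See Web Appendices B.3 and B.4.

The supremum defining $\delta$ allows rough main effects. The next result restricts it to smooth ones.

**Theorem 3** (Smooth main effects). *Assume Condition R, and let $\psi$ and $\mathbf m$ be $C^s$ for an integer $s\ge1$. Put*

$$R_K=\sup\{\|\Pi_{\mathcal I}f\|:\ f=f(x),\ \|f\|_{C^s}\le1\}.$$

*Every complete sequence satisfies $\liminf K^{s+1}R_K>0$, and some complete sequence satisfies $R_K=O(K^{-s-1})$.*

*Proof:* See Web Appendix B.5.

Thus the best basis gains exactly one power of $K$ over the usual approximation error $K^{-s}$.

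## 4 Application to the HiGLASSO simulation design

The simulations in [2] use normal exposures with pairwise correlation $0.3$ and cubic bases. Such exposures are unbounded, but a direct calculation is available.

**Proposition** (Gaussian exposures). *Let the exposures be jointly normal, standardized and nonsingular, with $\operatorname{Corr}(x_1,x_2)=\rho$. Use the bases $(x_j,\dots,x_j^d)$. Then, for $f=x_1^{d+1}$,*

$$\delta^2\ \ge\ \frac{\|\Pi_{\mathcal I}f\|^2}{\operatorname{dist}(f,U)^2}\ \ge\ 1-\frac{(1-\rho^2)^{d+1}}{1-\rho^{2d+2}}.$$

*In particular, $\delta\to1$ as $d\to\infty$ whenever $\rho\ne0$.*

*Proof:* See Web Appendix A.3.

| Degree $d$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Lower bound on $\delta^2$ at $\rho=0.3$ | 0.165 | 0.245 | 0.314 | 0.432 | 0.645 |

In that design, at least 31% of the squared lack of fit from a quartic main effect is credited to interactions.

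## 5 Discussion

The obstruction comes from the form of model (1), so it also affects population least squares without a penalty. Leakage is a worst-case ratio. For any fixed main effect, (2) shows that the spurious interaction tends to zero along every complete sequence, polynomials included.

One can escape Theorem 1 by giving main effects a richer basis than the one used in products. For Gaussian exposures, keep degree $d$ in each factor of the products and use main effects of degree $2d$. For $h\in\mathcal I$, the function $E[h\mid x_j]$ is then a polynomial of degree at most $2d$ that is orthogonal to all such polynomials, so it vanishes. The case $d=1$ is the advice of [3].

Theorems 2 and 3 require a one-to-one regression curve and keep the other bases fixed. We have not determined the optimal constant without these restrictions, and we do not treat non-Gaussian likelihoods.

## Web Appendix A: Proofs for a fixed basis

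In both appendices, $P$ is the projection of $L^2(\mu)$ onto $U$, and $Q=I-P$. Identities between functions hold almost everywhere.

### A.1. Proof of Theorem 1

First suppose that $\mathbf m$ is constant. For $t\in\mathcal M$, put $h=t-\Pi_{\mathcal A}t$. Then $E[\Pi_{\mathcal A}t\mid x]\in U$ and $E[h\mid x]\perp U$, so $E[h\mid x]=QE[t\mid x]$. This vanishes for every term outside $\mathbf w$. It vanishes for the entries of $\mathbf w$ exactly under the stated condition.

It remains to show that $\delta=0$ forces $\mathbf m$ to be constant. Assume $\delta=0$. After a linear change of $\mathbf v$, we may assume $E\Sigma=I$.

**Step 1: a multiplication identity.** For $u\in U$, project each entry of $u\mathbf v$ onto $\mathcal A$:

$$u\mathbf v=\mathbf a_u+B_u\mathbf v+\mathbf h_u,\qquad \mathbf a_u\in U^q,\quad B_u\in\mathbb R^{q\times q},\quad \mathbf h_u\in\mathcal I^q.$$

Since $E[\mathbf h_u\mid x]=0$, we have $u\mathbf m=\mathbf a_u+B_u\mathbf m$. Subtracting gives $\mathbf h_u=(uI-B_u)(\mathbf v-\mathbf m)$. The relation $E[\mathbf h_u\mathbf v^\top]=0$ now yields $B_u=E[u\Sigma]$, which is symmetric. With $m_c=c^\top\mathbf m$, we obtain

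$$u\,m_c-m_{B_uc}\in U\qquad(u\in U,\ c\in\mathbb R^q).\tag{3}$$

**Step 2: a stabilizer argument.** This step follows the spirit of the linear Kneser theorem [11]. Let $M$ be the span of $1$ and the $m_c$. Let $U^{(k)}$ be the span of products of $k$ elements of $U$. By (3) and induction, $U^{(k)}M\subset U^{(k)}+M$.

If $g\in U^{(k)}\cap M$, multiplication by $g$ therefore preserves the finite-dimensional space $U^{(k)}+M$, which contains $1$. Hence $g$ satisfies a nontrivial polynomial equation. Being continuous on an interval, it is constant. So $U^{(k)}\cap M$ contains only constants.

**Step 3: a common eigenvector.** Let $N_0=\{c:m_c\text{ is constant}\}$. If $c\in N_0$, then (3) gives $m_{B_uc}\in U\cap M$. Thus every $B_u$ preserves $N_0$ and, by symmetry, $N_0^\perp$.

Applying (3) twice gives $u'u\,m_c-m_{B_{u'}B_uc}\in U^{(2)}$. Exchange $u$ and $u'$ and subtract. By Step 2, $B_uB_{u'}-B_{u'}B_u$ has range in $N_0$. The matrices therefore commute on $N_0^\perp$.

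Suppose that $\mathbf m$ is not constant. Then the $B_u$ have a common unit eigenvector $c\in N_0^\perp$. The eigenvalue of $B_u$ is $\int u\,d\nu$, where $d\nu=c^\top\Sigma c\,d\mu$ is a probability measure equivalent to $\mu$. Square integrability of $u\mathbf v$ gives $U\subset L^2(\nu)$. The function $m=m_c$ is nonconstant, and (3) gives

$$mU_0\subset U,\qquad U_0=\Big\{u\in U:\int u\,d\nu=0\Big\}.$$

**Step 4: a contradiction.** The map $z\mapsto mz-\int mz\,d\nu$ preserves $U_0$ and is symmetric in $L^2(\nu)$. So $U_0$ has a basis $(z_a)$ with $(m-t_a)z_a=k_a$ for constants $t_a,k_a$.

Each $z_a$ is continuous with $\nu$-mean zero, so it vanishes at an interior point $x_a$. If $k_a\ne0$, the Lipschitz condition makes $|m-t_a|$ at least a positive multiple of $1/|x-x_a|$ near $x_a$. This contradicts $m\in L^2(\mu)$. Hence $mz_a=t_az_a$ for all $a$, and $mU_0\subset U_0$.

Let $x_0=\int x\,d\nu$, so that $x-x_0\in U_0$. Then $\prod_a(m-t_a)\,(x-x_0)=0$, so $m$ takes finitely many values. Choose a level set $F$ of $m$ with $0<\mu(F)<1$. Its indicator is a polynomial in $m$, so $1_F\,(x-x_0)\in U_0$.

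This function has a continuous version, which forces $F$ to be one side of $x_0$, up to a null set. The function is then nonzero and of one sign, so its $\nu$-mean is not zero. This is the required contradiction. ∎

### A.2. Proof of the Corollary

Choose $f=f(x)$ with $\Pi_{\mathcal I}f\neq0$. Add an element of $\mathcal A$ to $f$ so that every main effect coefficient of both $\Pi_{\mathcal A}f$ and $\Pi_{\mathcal M}f$ is nonzero. Take this additive function as the truth.

Since $te^{-t}\le1/e$, the penalty on $\mathbb R^k$ is Lipschitz with constant $1+\sqrt k/e$, whatever $\sigma$ is. The criterion divided by $n$ therefore converges in probability, uniformly on compact sets, to the population loss. Near the coefficients of $\Pi_{\mathcal M}f$, the map $(\beta,\eta)\mapsto(\beta,\gamma)$ is a diffeomorphism, so that loss has a strict local minimum. Hence a local minimizer exists with probability tending to one.

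Consider a local minimizer with $\hat\gamma=0$. Rescaling $\hat\eta_{jk}$ leaves the loss unchanged, and $t\mapsto te^{-ct}$ has no local minimum on $(0,\infty)$ for $c>0$. Thus $\hat\eta=0$.

The Lipschitz bound shows that the gradient of the loss is $o(n)$, uniformly over such minimizers. Its $\beta$-part forces $\hat\beta$ to converge in probability to the coefficients $\beta^*$ of $\Pi_{\mathcal A}f$. Its $\eta_{jk}$-part, divided by $n$, then converges to

$$-\operatorname{diag}(\beta_j^*\otimes\beta_k^*)\,E[(\mathbf b_j\otimes\mathbf b_k)(f-\Pi_{\mathcal A}f)].$$

This is nonzero for some pair, because $\Pi_{\mathcal I}f\ne0$. So with probability tending to one there is no such minimizer. ∎

### A.3. Proof of the Proposition

Put $r=d+1$, and let $H_r$ be the normalized Hermite polynomial. The residual $f-Pf$ is a multiple of $H_r(x_1)$.

The Wick products $:\!x_1^ax_2^{r-a}\!:$ with $1\le a\le d$ belong to $\mathcal M$. They are orthogonal to all polynomials of total degree at most $d$, so they belong to $\mathcal I$.

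The $r$th Wiener chaos of $(x_1,x_2)$ has dimension $r+1$. Within it, the orthogonal complement of these products is spanned by $H_r(\zeta_1)$ and $H_r(\zeta_2)$, where

$$\zeta_1=\frac{x_1-\rho x_2}{\sqrt{1-\rho^2}},\qquad \zeta_2=\frac{x_2-\rho x_1}{\sqrt{1-\rho^2}}.$$

Indeed, $\zeta_1$ is independent of $x_2$, and $\zeta_2$ is independent of $x_1$. The two spanning vectors have inner product $(-\rho)^r$. Their inner products with $H_r(x_1)$ are $(1-\rho^2)^{r/2}$ and $0$. The projection of $H_r(x_1)$ onto their span therefore has squared norm $(1-\rho^2)^r/(1-\rho^{2r})$. The rest of $H_r(x_1)$ lies in $\mathcal I$. ∎

## Web Appendix B: Proofs for growing bases

### B.1. Notation and a decomposition

Assume Condition R. We complexify all spaces and identify bounded functions with multiplication operators. For operators, $o(1)$ refers to the operator norm. Completeness means that $P\to I$ strongly.

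For a vector $\mathbf u$ of functions of $x$, put $\|\mathbf u\|_\Sigma^2=E[\mathbf u^*\Sigma\mathbf u]$. This norm is equivalent to the usual one. For $\mathbf u\in U^q$, define

$$h_{\mathbf u}=\mathbf u^\top\mathbf v-P(\mathbf u^\top\mathbf m)\in\mathcal M\ominus U,\qquad D\mathbf u=E[h_{\mathbf u}\mid x]=Q(\mathbf u^\top\mathbf m).$$

Then

$$\|h_{\mathbf u}\|^2=\|\mathbf u\|_\Sigma^2+\|D\mathbf u\|^2\le C\|\mathbf u\|^2.\tag{4}$$

Write $D=D_1+D_2$, where $D_1\mathbf u=E[\Pi_{\mathcal I}h_{\mathbf u}\mid x]$. By definition, $\|D_1\mathbf u\|\le\delta_K\|h_{\mathbf u}\|$.

**Lemma 1.** *For a complete sequence, $D_2$ has rank at most $q$ and norm $o(1)$. Along any subsequence with $\delta_K\to0$, we have $\|h_{\mathbf u}\|=(1+o(1))\|\mathbf u\|_\Sigma$ uniformly in $\mathbf u$, and $\|P\chi-\chi P\|\to0$ for every $\chi\in C[0,1]$.*

*Proof.* The vector $\Pi_{\mathcal A}h_{\mathbf u}$ lies in $\mathcal A\ominus U=\{h_c:c\in\mathbb C^q\}$. Completeness gives $\|Dc\|=o(1)\|c\|_\Sigma=o(1)\|h_c\|$. This proves the claims about $D_2$.

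If $\delta_K\to0$, then $\|D\|\to0$, and (4) gives the norm comparison. Also $\|Pg-gP\|=\|QgP\|\to0$ for each entry $g$ of $\mathbf m$. The continuous functions that asymptotically commute with $P$ form a closed algebra containing $1$. The entries of $\mathbf m$ are real and separate points, so the Stone-Weierstrass theorem applies. ∎

### B.2. A trace inequality

Testing commutators against the Hilbert transform is a device from the theory of Voiculescu's quasicentral modulus [12, Section 5]. The diagonalization below is classical [13]. The constant $1/4$ is known for Jacobi matrices [14, Theorem 1.4] and periodic block Jacobi matrices [15]. We need it for arbitrary projections, with a test operator that can be localized.

**Lemma 2.** *Let $g\in C^1[0,1]$ be real, with $g'>0$ on a closed interval $J$. Let $\ell$ be the length of $g(J)$, and let $\varepsilon\in(0,1)$. There are a self-adjoint operator $A=1_JA1_J$ and a real polynomial $\phi$ such that, for every complete sequence, $W=QAP\,\phi(AP)$ satisfies*

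$$\|W\|\le1,\qquad \liminf_K|\operatorname{tr}(W^*gP)|\ge(1-\varepsilon)\ell/4.$$

*Proof.* A weighted change of variable identifies $L^2(J,\mu)$ unitarily with $L^2[0,\ell]$. Under it, $g$ becomes the coordinate $z$ plus a constant. On this space define

$$Af(z)=\frac{f(z)}2+\frac{i}{2\pi}\,\mathrm{p.v.}\!\int_0^\ell\frac{f(z')}{z-z'}\,dz',$$

and extend $A$ by zero off $J$. It is a compression of the projection onto positive frequencies, so $0\le A\le I$. If $e$ corresponds to the function $1$ on $[0,\ell]$, then

$$gA-Ag=\frac{i}{2\pi}\,ee^*.\tag{5}$$

Make the unitary substitution $z=\ell/(1+\exp(-t))$. The vector $e$ becomes $\sqrt\ell/(2\cosh(t/2))$, whose Fourier transform is $\pi\sqrt\ell\operatorname{sech}(\pi\omega)$. The integral term of $A$ becomes convolution with $i/(4\pi\sinh(t/2))$. Hence $A$ has Fourier multiplier $a(\omega)=(1+\tanh\pi\omega)/2$. For every polynomial $\phi$, Plancherel's identity gives

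$$\langle e,\phi(A)e\rangle=\frac{\pi\ell}{2}\int\phi(a(\omega))\operatorname{sech}^2(\pi\omega)\,d\omega=\ell\int_0^1\phi.\tag{6}$$

Since $\int_0^1\{t(1-t)\}^{-1/2}dt=\pi$, truncation and uniform approximation give a polynomial with

$$t(1-t)\phi(t)^2\le1\ \text{ on }[0,1],\qquad \int_0^1\phi\ge(1-\varepsilon)\pi.$$

Put $T=PAP$, so that $W=QAP\phi(T)$. Because $PAQAP=PA^2P-T^2\le T-T^2$, we have $\|W\|\le1$. Next,

$$P(gA-Ag)P=[PgP,T]+PgQAP-PAQgP.$$

Multiply by $\phi(T)$ and take traces. The commutator contributes zero. With $\tau=\operatorname{tr}(W^*gP)$, equation (5) gives

$$\frac{i}{2\pi}\langle Pe,\phi(T)Pe\rangle=\bar\tau-\tau.$$

Now $T\to A$ strongly, so (6) yields $\liminf|\tau|\ge(\ell/4\pi)\int_0^1\phi\ge(1-\varepsilon)\ell/4$. ∎

### B.3. Proof of Theorem 2(a) and (c)

For (a), it suffices to consider a subsequence along which $K\delta_K$ has a finite limit. Lemma 1 applies to it.

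Fix a small $\varepsilon>0$. Divide $[0,1]$ into short cells, and discard those whose midpoint $z$ has $\kappa(z)\le\varepsilon/2$. In each remaining cell $r$, choose a positive multiple $c_r$ of $\Sigma(z)^{-1}\mathbf m'(z)$ such that the maximum of $c_r^\top\Sigma c_r$ over the cell is one. Put $g_r=c_r^\top\mathbf m$.

For a fine partition, $g_r'$ is uniformly close to $\kappa$ on its cell, and hence positive there. Choose a slightly smaller closed interval $J_r$ inside each cell. Choose a continuous $0\le\chi_r\le1$ that equals one on $J_r$ and is supported in the interior of the cell. The lengths $\ell_r$ of $g_r(J_r)$ can be made to satisfy $\sum_r\ell_r\ge L-\varepsilon$.

Let $A_r$ and $W_r$ be given by Lemma 2. Put $Y_r=P\chi_rP\ge0$, so that $\sum_r\operatorname{tr}Y_r\le K$. The operator $W_r^*$ has the form $PA_r\phi(PA_r)Q$, and $\chi_rA_r=A_r$. Lemma 1 therefore gives

$$W_r^*=Y_r^2W_r^*+o(1),\qquad Y_r=\chi_rP+o(1).\tag{7}$$

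Define $G_ru=D_1(c_rPu)$. This operator has rank at most $K$ and norm $O(\delta_K)$, so its trace norm is bounded. By Lemma 1, $Qg_rP-G_r$ has trace norm $o(1)$. Using the first relation in (7),

$$|\operatorname{tr}(W_r^*g_rP)|=|\operatorname{tr}(Y_rW_r^*G_rY_r)|+o(1)\le\operatorname{tr}(Y_r)\,\|G_rY_r\|+o(1).$$

The second relation in (7), together with $\chi_r^2c_r^\top\Sigma c_r\le1$, gives

$$\|G_rY_ru\|\le(1+o(1))\,\delta_K\|c_rY_ru\|_\Sigma\le(1+o(1))\,\delta_K\|u\|.$$

Sum over the finitely many cells and apply Lemma 2:

$$(1-\varepsilon)(L-\varepsilon)/4\le\lim K\delta_K.$$

Letting $\varepsilon\to0$ proves (a).

For (c), the polynomial spaces are complete, and $QxP$ has rank one. If $\delta_K\to0$ along a subsequence, Lemma 1 shows that $QxP\to0$ in operator norm, and hence in trace norm. This contradicts Lemma 2 with $g(x)=x$ and $J=[0,1]$. ∎

### B.4. Proof of Theorem 2(b)

Commutators of order $1/K$ are familiar for local approximation spaces [16]. To reach the sharp constant, we apply a smooth folding of the kind used in [17] to Fourier frequencies. Fix $\varepsilon>0$, and suppose that $\psi\in C^s$. The case $s=1$ is all that Theorem 2 needs.

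**Step 1: changing the scale of the exposure.** Choose a smooth positive $\tilde\kappa\ge\kappa$ with $\int_0^1\tilde\kappa<L+\varepsilon$. Choose a smooth $b$ on $[0,\pi]$ that is positive inside, vanishes to infinite order at both ends, and satisfies

$$b^2\le(L+\varepsilon)/\pi,\qquad \int_0^\pi b^2=\int_0^1\tilde\kappa.$$

Define $\xi(\theta)$ by $\int_0^{\xi(\theta)}\tilde\kappa=\int_0^\theta b^2$, and extend it evenly to the circle. Both $\xi$ and $|\xi'|^{1/2}$ are smooth.

The map $f\mapsto\{\psi(\xi)|\xi'|/2\}^{1/2}f(\xi)$ identifies $L^2(\mu)$ unitarily with the even functions in $L^2(-\pi,\pi)$. It is bounded from $C^s[0,1]$ into periodic $C^s$, and it turns multiplication by $g$ into multiplication by $g\circ\xi$. Let a dot denote $d/d\theta$. The Cauchy-Schwarz inequality gives

$$\|\mathbf u^\top\dot{\mathbf m}\|\le\frac{L+\varepsilon}{\pi}\,\|\mathbf u\|_\Sigma.\tag{8}$$

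**Step 2: the projection.** Choose a smooth $\alpha:\mathbb R\to[0,\pi/2]$ that vanishes on $(-\infty,a]$ for some $a>0$ and satisfies

$$\alpha(1-t)=\pi/2-\alpha(t),\qquad 0\le\alpha'\le\pi/2+\varepsilon.$$

Put $N=2K-1$ and $e_k=e^{ik\theta}/\sqrt{2\pi}$. Let $\tilde P$ project onto the span of the orthonormal vectors

$$\varphi_k=\cos\alpha(k/N)\,e_k+\sin\alpha(k/N)\,e_{k-N},\qquad0\le k<N.$$

Reflection and complex conjugation both fix $\varphi_0$ and exchange $\varphi_k$ with $\varphi_{N-k}$. The real even functions in the range thus form a $K$-dimensional space $\tilde U$.

The projection $\tilde P$ fixes $e_k$ for $|k|\le aN$. Hence $(\tilde U)$ approximates every $f\in L^2(\mu)$. For $f\in C^s$, the Fourier tail bound gives

$$\operatorname{dist}(f,\tilde U)=o(K^{-s}),\qquad \operatorname{dist}(f,\tilde U)\le CK^{-s}\|f\|_{C^s}.\tag{9}$$

Let $Z$ be multiplication by $e^{i\theta}$, and put $\Delta=Z\tilde PZ^{-1}-\tilde P$. For fixed $j$ and large $N$, the projection $Z^j\tilde PZ^{-j}$ has the same form as $\tilde P$, with angles $\alpha((k-j)/N)$. Comparing the $2\times2$ blocks gives

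$$\|\Delta\|\le\frac{\pi/2+\varepsilon}{N},\qquad Z^j\tilde PZ^{-j}-\tilde P=j\Delta+O(N^{-2}).$$

By telescoping, $\|Z^j\tilde PZ^{-j}-\tilde P\|\le|j|\,\|\Delta\|$ for all $j$. A periodic $C^2$ function $g$ has $\sum_j|j\hat g_j|<\infty$, so dominated convergence yields

$$g\tilde P-\tilde Pg=-i\Delta\dot g+o(1/K).\tag{10}$$

Moreover $N\Delta\to0$ strongly, because it is bounded and eventually annihilates each $e_k$.

Let $V=\operatorname{span}(1,x)$. In the decomposition $\tilde U=\tilde PV\oplus(\tilde U\cap V^\perp)$, replace $\tilde PV$ by $V$. By (9), this changes the projection by $o(K^{-s})$. Then approximate a basis of the second summand by smooth functions of $x$, closely enough to keep that bound. Call the result $U_K$, choosing it arbitrarily for the finitely many small $K$. This sequence is complete. Relation (9) persists, and so does (10) on even functions.

**Step 3: the leakage.** Take $h=u_0+\mathbf u^\top\mathbf v+c^\top\mathbf w\in\mathcal I$ with $\|h\|=1$. Conditional linear regression gives

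$$\mathbf w-E[\mathbf w\mid x]=\Gamma(x)(\mathbf v-\mathbf m)+\mathbf w^\perp.$$

The entries of $\Gamma$ are square integrable, and $\mathbf w^\perp$ has positive definite covariance by nondegeneracy. With $\tilde{\mathbf u}=\mathbf u+\Gamma^\top c$,

$$1\ge E\operatorname{Var}(h\mid x)=\|\tilde{\mathbf u}\|_\Sigma^2+\|c^\top\mathbf w^\perp\|^2.$$

So $c$ and $\|\mathbf u\|$ are bounded uniformly in $h$ and $K$.

The entries of $E[\mathbf w\mid x]$ are entries of $\Sigma+\mathbf m\mathbf m^\top$, so they are $C^1$. Since $E[h\mid x]\perp U$, relations (9) and (10) give

$$E[h\mid x]=Q(\mathbf u^\top\mathbf m)+Q(c^\top E[\mathbf w\mid x])=-i\Delta(\mathbf u^\top\dot{\mathbf m})+o(1/K).$$

The functions $c^\top\Gamma\dot{\mathbf m}$ range over a bounded subset of a fixed finite-dimensional space. Because $N\Delta\to0$ strongly, we may replace $\mathbf u$ by $\tilde{\mathbf u}$ at a further cost of $o(1/K)$. By (8),

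$$\limsup K\delta_K\le\frac{(\pi/2+\varepsilon)(L+\varepsilon)}{2\pi}.$$

Finally, let $\varepsilon\to0$ slowly with $K$, preserving approximation of a countable dense set. This gives a complete sequence with $\limsup K\delta_K\le L/4$, and part (a) gives equality. ∎

### B.5. Proof of Theorem 3

For the upper bound, use the spaces of B.4 with $\varepsilon$ fixed. Then $\delta_K=O(1/K)$, and (2) and (9) give $R_K=O(K^{-s-1})$.

For the lower bound, choose $g=c^\top\mathbf m$ with $g'>0$ on some closed interval. Choose a smooth $\chi$ supported there with $\|\chi\|=1$, and put $f_t=\chi e^{itg}$. Changing variables and using Plancherel's identity,

$$\int_{\mathbb R}|\langle u,f_t\rangle|^2dt\le C_0\|u\|^2\qquad(u\in L^2(\mu)).\tag{11}$$

Summing over an orthonormal basis of $U_K$ gives $\int\|Pf_t\|^2dt\le C_0K$. Hence $\|Pf_{t_K}\|^2\le1/2$ for some $t_K\in[0,2C_0K]$. On the other hand, $\|Pf_0\|\to1$.

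Since $\langle Pf_t,gPf_t\rangle$ is real,

$$\Big|\frac{d}{dt}\|Pf_t\|^2\Big|\le2|\langle QgPf_t,f_t\rangle|=2|\langle D(cPf_t),f_t\rangle|.$$

Split $D=D_1+D_2$. For $0\le t\le t_K$ we have $\|f_t\|_{C^s}\le CK^s$. Applying the definition of $R_K$ to real and imaginary parts, and using (4),

$$|\langle D_1(cPf_t),f_t\rangle|=|\langle h_{cPf_t},\Pi_{\mathcal I}f_t\rangle|\le CK^sR_K.$$

The operator $u\mapsto D_2(cPu)$ has trace norm $o(1)$ by Lemma 1. Its singular value decomposition, (11) and the Cauchy-Schwarz inequality give

$$\int_{\mathbb R}|\langle D_2(cPf_t),f_t\rangle|\,dt=o(1).$$

Integrating the derivative over $[0,t_K]$ now yields $1/2-o(1)\le CK^{s+1}R_K$. ∎
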